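# The Value of the Common Process Noise: Exact Model-Independent Guarantees for Extended Split Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Kalman filters that do not track cross-covariances rely on conservative fusion. Extended Split Covariance Intersection (ESCI) improves on Covariance Intersection (CI) and Split CI (SCI) by using the process noise shared by all the prediction errors. This paper determines what this knowledge is worth over a whole network. We consider linear models with an invertible evolution matrix, one exchange per time step, and linear filters whose bounds must hold for all correlations between the previous errors. We compute the best factor, uniform over all models, between these bounds and the covariance of the centralized Kalman filter delayed by one step. We also compute its limit for long delays. Both are explicit graph parameters. When predictions and measurements are transmitted, ESCI with constant weights attains the first and approaches the second. The first is finite exactly when the diameter is at most two. On the four-node ring, the two values are $3/2$ and $11/8$. In contrast, unless some node is adjacent to all the others, CI and SCI have no finite factor for any weights or delay, and neither does ESCI applied to locally updated estimates.

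## 1. Introduction

A node of a sensor network usually knows a bound on the error of each estimate it receives, but not the correlations between these errors. It therefore uses a conservative fusion, whose output bound is valid for every admissible correlation. Each such fusion loses some accuracy, and the losses accumulate as the estimates circulate. The natural reference for the total loss is the centralized Kalman filter, delayed to let the measurements travel.

CI [3] allows arbitrary correlations. SCI [4] sets apart the independent components of the errors. Cros, Amblard, Prieur and Da Rocha [1], [2] introduced ESCI, which also sets apart components with known correlations, in particular the latest process noise. For a single linear fusion of two estimators, CI is optimal in its setting [5], even for partial estimates [6], and ESCI is optimal in its own [1]. These results do not describe a network. Optimality fails for three estimators [5], and optimal steps need not form an optimal sequence [7], [1, Section 6]. For networks, the advantage of ESCI has been measured by simulation: on a four-node ring, its bounds are between 1% and 20% below those of SCI [1].

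A separate literature studies networks running CI. It establishes boundedness or convergence of the bounds under observability conditions [8]–[11], and convergence to the centralized filter, for suitable variants, as the number of exchanges per time step grows [12], [13]. The constants in these results depend on the model.

This paper asks the following question. *On which networks does knowledge of the common process noise keep the loss bounded independently of the model, and what is the best bound?* We are not aware of an earlier treatment. For linear models with an invertible evolution matrix, the answer has three parts.

1. Among linear filters that treat the previous errors as arbitrarily correlated, the best factor is an explicit graph parameter, both at delay one and in the limit of long delays. ESCI with transmitted measurements and constant weights is optimal in this worst-case sense, for any number of neighbors and iterations.
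2. CI and SCI admit a finite factor only if some node is adjacent to all the others. ESCI with transmitted measurements admits one on every network of diameter two.
3. The algorithm simulated in [1] transmits locally updated estimates instead of measurements. It is subject to the same obstruction as CI and SCI. It recovers a finite factor on networks of diameter two when the process noise does not enter the current measurements.

Section 2 defines the filters, and Section 3 states the problem. The main results are proved in Section 4. Section 5 treats the algorithm of [1]. Sections 6 and 7 discuss the results and conclude. The lemmas are proved in the appendix.

**Notation.** The network is a connected undirected graph on $\{1,\dots,N\}$, with $N\ge2$. The set $\mathcal N_i$ contains Node $i$ and its neighbors. A *hub* is a node with $|\mathcal N_i|=N$. A set of nodes is *dominating* if it meets every $\mathcal N_j$. For $a\in\mathbb R^N$, $\|a\|_i^2\triangleq\sum_{j\in\mathcal N_i}a_j^2$, while $\|a\|$ is the Euclidean norm. The Loewner order is $\preceq$, and $[B]_{11}$ is the first diagonal entry of $B$. We set $1/0=\infty$, $1/\infty=0$ and $0/0=0$.

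## 2. Background

### 2.1 Conservative filters

A *model* is a system of any dimension $d$,
$$
x(k)=Fx(k-1)+w(k),\qquad z_j(k)=H_jx(k)+v_j(k),\qquad k\ge1,
$$
with $F$ invertible. The initial state and all the noises are zero-mean and mutually uncorrelated. The covariances of $x(0)$, $w(k)$ and $v_j(k)$ are $P_0\succ0$, $Q=\Gamma\Gamma^\top$ and $R_j\succ0$. Let $S_j\triangleq H_j^\top R_j^{-1}H_j$. The model is *stable* if the spectral radius of $F$ is less than one.

Every node starts from $\hat x_i(0)=0$ and $B_i(0)=P_0$. At time $k$, Node $i$ forms
$$
\hat x_i(k)=\sum_{l\in\mathcal N_i}\big(K_lF\hat x_l(k-1)+L_lz_l(k)\big),\qquad \sum_{l\in\mathcal N_i}(K_l+L_lH_l)=I. \tag{1}
$$
The gains are deterministic. They may depend on $i$, $k$, the model and the entire graph. The predicted bound of Node $l$ is $\bar B_l\triangleq FB_l(k-1)F^\top+Q$.

**Definition 1.** A choice of gains and of bounds $B_i(k)\succ0$ is a *conservative filter* if
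$$
\operatorname{Cov}\Big(\sum_{l\in\mathcal N_i}\big(K_le_l+L_lv_l(k)\big)\Big)\preceq B_i(k) \tag{2}
$$
whenever $e_l=F\xi_l-w(k)$, where the $\xi_l$ have covariances $B_l(k-1)$ and arbitrary cross-covariances, and are uncorrelated with the noises of time $k$. The filter is *blind* if (2) holds for all $e_l$ that have covariances $\bar B_l$ and are uncorrelated with the measurement noises of time $k$.

The first requirement is conservatism over the admissible set of ESCI in [1]. By induction, $B_i(k)$ then bounds the true error covariance. A blind filter makes no use of the fact that $w(k)$ is common.

### 2.2 Filters based on CI, SCI and ESCI

A *weight matrix* is a row-stochastic matrix $\Omega=(\omega_{il})$ with $\omega_{il}=0$ for $l\notin\mathcal N_i$. Two message formats are used in [1], [2].

**Transmitted measurements** (Level L3 of [2]). Node $i$ fuses the predictions of $\mathcal N_i$, then performs a Kalman update with the measurements of $\mathcal N_i$. As observed in [2, Section IV-C], ESCI on the predictions amounts to CI before the prediction. The resulting filter, denoted ESCI-M, has the bounds
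$$
B_i(k)^{-1}=\Big[F\Big(\sum_l\omega_{il}B_l(k-1)^{-1}\Big)^{-1}F^\top+Q\Big]^{-1}+\sum_{j\in\mathcal N_i}S_j. \tag{3}
$$
With CI, the first term becomes $\sum_l\omega_{il}\bar B_l^{-1}$, which defines CI-M. SCI reduces to CI here, since no independent component of the predictions is known.

**Autonomous estimates** [4], [1, Section 5]. Node $l$ transmits
$$
(I-W_lH_l)F\hat x_l(k-1)+W_lz_l(k),\qquad W_l\triangleq\bar B_lH_l^\top(H_l\bar B_lH_l^\top+R_l)^{-1}.
$$
Node $i$ fuses the received estimates with its own prediction, then performs a Kalman update with $z_i(k)$. We call the filter *autonomous*, whatever conservative unbiased linear fusion is used. The three standard fusions give CI-A, SCI-A and ESCI-A. The matrix $I-W_lH_l$ is invertible, and the Kalman equations give
$$
(I-W_lH_l)\bar B_lH_l^\top=W_lR_l,\qquad H_iB_i(k)H_i^\top\preceq R_i\quad(k\ge1). \tag{4}
$$

All five filters are conservative. CI-M, CI-A and SCI-A are blind.

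## 3. Model-independent guarantees

### 3.1 Motivating example

Consider a ring of four nodes. A position is driven by the sum of four rapidly varying rates, and each node accurately measures one rate. After an exchange, each node still misses the rate of the opposite node. Every predicted position is therefore poor, and so is their fusion by CI.

ESCI behaves differently. By (3), it effectively fuses the previous estimates, in which the rates are not yet blurred by the process noise. Each rate was known to at least two of the three nodes being fused. With equal weights, at least two thirds of the information on every rate is kept, however large the process noise is.

### 3.2 Problem and graph parameters

For a *latency* $\tau\ge1$, let $P_\tau^*(k)$ be the error covariance of the best linear estimator of $x(k)$ from all the measurements up to time $k-\tau$. A filter *has factor $C$ at latency $\tau$* on a model if
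$$
B_i(k)\preceq C\,P^*_\tau(k)\qquad\text{for all } i \text{ and } k.
$$

**Problem 1.** Find the infimum $\rho_\tau$ of the numbers $C$ such that, on every model, some conservative filter has factor $C$ at latency $\tau$.

The example suggests considering the *coverage*
$$
c_{ij}\triangleq\sum_{l\in\mathcal N_j}\omega_{il}.
$$
It is the weight that Node $i$ gives to the nodes that receive the measurements of Node $j$. Define
$$
\gamma\triangleq\min_\Omega\ \max_{i,j}\frac1{c_{ij}},\qquad\qquad
\eta\triangleq\inf_{\Omega,\pi}\ \max_j\sum_i\frac{\pi_i}{c_{ij}}, \tag{5}
$$
where $\pi$ ranges over the stationary distributions of $\Omega$. Clearly $1\le\eta\le\gamma$.

Computing $\gamma$ takes one linear program per row. Row $i$ gives the fractional domination number of the graph when only the nodes of $\mathcal N_i$ may be used. In the variables $f_{il}=\pi_i\omega_{il}$, the terms defining $\eta$ are $(\sum_lf_{il})^2/\sum_{l\in\mathcal N_j}f_{il}$, so $\eta$ is the value of a convex program.

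**Lemma 1.**

1. $\gamma<\infty$ if and only if the diameter is at most two.
2. $\eta<\infty$ if and only if there is a nonempty set $Z$ such that $\mathcal N_i\cap Z$ is dominating for every $i\in Z$.
3. On rings of four, five, and at least six nodes, $(\gamma,\eta)$ equals $(3/2,\,11/8)$, $(2,\,9/5)$ and $(\infty,\infty)$, respectively.
4. If the edges are drawn independently with a fixed probability $\beta\in(0,1)$, then $\gamma$ and $\eta$ tend to $1/\beta$ in probability as $N\to\infty$.

*Proof.* See Appendix A. ∎

## 4. Worst-case optimality of ESCI on a network

### 4.1 Main results

**Theorem 1.** On every network, $\rho_1=\gamma$ and $\lim_{\tau\to\infty}\rho_\tau=\eta$. More precisely:

1. If $\gamma<\infty$, ESCI-M with constant weights attaining $\gamma$ has factor $\gamma$ at latency $1$ on every model.
2. If $C>\eta$, there are constant weights and a latency, depending only on the graph and on $C$, for which ESCI-M has factor $C$ on every model.
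3. Suppose that $\tau=1$ and $0<C<\gamma$, or that $\tau$ is arbitrary and $0<C<\eta$. Then there is a stable model of dimension $N+1$ on which no conservative filter has factor $C$ at latency $\tau$.

If there is a hub, every node can give it all its weight. Then CI-M coincides with ESCI-M and has factor $1$ at latency $1$. Without a hub, the situation is the opposite.

**Theorem 2.** Suppose that the network has no hub. For every $C>0$ and every $\tau$, there is a stable model of dimension $N+1$ on which no blind filter and no autonomous filter has factor $C$ at latency $\tau$.

In both theorems, the failure occurs at every sufficiently large time.

### 4.2 Sketch of the proof and preliminaries

Section 4.3 reads (3) as the cost of a trajectory steered along a random walk on the graph. Averaging over the walk gives the guarantees. Section 4.4 follows, through successive fusions, points that every conservative ellipsoid must contain. This gives lower bounds. Section 4.5 shows by duality that the two sides agree.

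Write $J_i^k(x)\triangleq x^\top B_i(k)^{-1}x$. We use two standard facts about a matrix $B\succ0$:
$$
\begin{aligned}
TT^\top\preceq B&\ \Longrightarrow\ (T\xi)^\top B^{-1}(T\xi)\le\|\xi\|^2,\\
TT^\top=B&\ \Longrightarrow\ x^\top B^{-1}x=\min_{T\xi=x}\|\xi\|^2.
\end{aligned} \tag{6}
$$
In particular,
$$
x^\top(FBF^\top+Q)^{-1}x=\min_{Fy+\Gamma u=x}\big(y^\top B^{-1}y+\|u\|^2\big). \tag{7}
$$

Fix $k$ and numbers $s_j(t)\ge0$. Let $P[s]$ be the Kalman covariance of $x(k)$ when $z_j(k-t)$ has noise covariance $R_j/s_j(t)$. The value $s_j(t)=0$ means that this measurement is discarded. Iterating (7) gives the classical least-squares formula
$$
x^\top P[s]^{-1}x=\min\Big\{x_k^\top P_0^{-1}x_k+\sum_{t=0}^{k-1}\Big(\|u_t\|^2+\sum_js_j(t)\,x_t^\top S_jx_t\Big)\Big\}. \tag{8}
$$
The minimum is over the backward trajectories $x_0=x$, $x_t=Fx_{t+1}+\Gamma u_t$. Comparing the costs term by term shows that, for $C\ge1$,
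$$
s_j(t)\ge1/C\ \text{ for all } j \text{ and all } t\ge\tau\quad\Longrightarrow\quad P[s]\preceq C\,P^*_\tau(k). \tag{9}
$$

### 4.3 Comparison with a degraded centralized filter

**Theorem 3.** Let $\Omega$ be a weight matrix and $M=(m_{ij})$ a nonnegative matrix. Suppose that, for all $i$, $x$ and $k\ge1$,
$$
J_i^k(x)\ge\min_{Fy+\Gamma u=x}\Big(\sum_l\omega_{il}J_l^{k-1}(y)+\|u\|^2\Big)+\sum_jm_{ij}\,x^\top S_jx. \tag{10}
$$
Then $B_i(k)\preceq P[s]$, where
$$
s_j(0)=m_{ij},\qquad \frac1{s_j(t)}=\sum_l\frac{(\Omega^{t-1})_{il}}{(\Omega M)_{lj}}\quad(t\ge1). \tag{11}
$$

By (3) and (7), ESCI-M satisfies (10) with $m_{ij}=\mathbf 1[j\in\mathcal N_i]$. In that case, $(\Omega M)_{lj}=c_{lj}$.

Recursions such as (10) are the Bellman equations of Markov jump linear-quadratic control [14]. A link between distributed filtering and jump systems was already used in [15].

*Proof.* Fix $i$, $k$ and $x$. Let $I_0=i,I_1,\dots,I_k$ be a Markov chain with transition matrix $\Omega$. Set $X_0=x$. Given $I_t$ and $X_t$, let $(X_{t+1},U_t)$ be the minimizer in (10) for Node $I_t$, time $k-t$ and point $X_t$. Applying (10) repeatedly yields
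$$
J_i^k(x)\ge \mathrm E\Big[X_k^\top P_0^{-1}X_k+\sum_{t=0}^{k-1}\Big(\|U_t\|^2+\sum_jm_{I_tj}\,X_t^\top S_jX_t\Big)\Big].
$$

For $t\ge1$, the point $X_t$ is determined by $I_0,\dots,I_{t-1}$, so it is chosen before $I_t$ is drawn. This is where the common process noise is used. Let $\chi\triangleq(\Omega M)_{I_{t-1}j}$ and $x_t\triangleq\mathrm E[X_t]$. Conditioning and the Cauchy–Schwarz inequality give
$$
\mathrm E\big[m_{I_tj}X_t^\top S_jX_t\big]=\mathrm E\big[\chi\,\|S_j^{1/2}X_t\|^2\big]\ge\frac{\|S_j^{1/2}x_t\|^2}{\mathrm E[1/\chi]}=s_j(t)\,x_t^\top S_jx_t.
$$
This also holds when $\mathrm E[1/\chi]=\infty$.

By Jensen's inequality, the other terms are at least their values at the means $x_t$ and $u_t\triangleq\mathrm E[U_t]$. These means form a feasible trajectory in (8). Hence $J_i^k(x)\ge x^\top P[s]^{-1}x$. ∎

### 4.4 Propagation of the minimal volume

The next lemma is a pointwise version of the minimal volume argument of [5], [1]. All its maxima and sums are over $l\in\mathcal N_i$.

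**Lemma 2.** Fix $i$ and $k\ge1$. Suppose that $x=Fy_l+\Gamma u_l$ for every $l\in\mathcal N_i$.

1. Every blind filter satisfies
$$
J_i^k(x)\le\max_l\big(J_l^{k-1}(y_l)+\|u_l\|^2\big)+\sum_lx^\top S_lx. \tag{12}
$$
2. If $(y_l,u_l)$ does not depend on $l$, every conservative filter satisfies (12).
3. Suppose that $u_i-u_l=\Gamma^\top H_l^\top\mu_l$ for some vectors $\mu_l$ with $\mu_i=0$. Set $y_l'=y_l+B_l(k-1)F^\top H_l^\top\mu_l$ and $r_l=H_lx-R_l\mu_l$. Every autonomous filter satisfies
$$
J_i^k(x)\le\max_lJ_l^{k-1}(y_l')+\|u_i\|^2+\sum_lr_l^\top R_l^{-1}r_l. \tag{13}
$$

*Proof.* See Appendix B. ∎

We apply this lemma to models built on the motivating example. Let $\sigma\in\mathbb R^N$ be a unit vector, $\theta\in(0,1)$ and $q\ge1$. The state is $x=(p,a)\in\mathbb R\times\mathbb R^N$, and
$$
F=\theta\begin{bmatrix}1&\sigma^\top\\0&I\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}0\\ \sqrt q\,I\end{bmatrix},\qquad
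H_l=\begin{bmatrix}0&I\end{bmatrix}. \tag{14}
$$
The matrix $R_l$ is diagonal, with $l$th entry $1$ and all other entries $q$. These models are stable, and
$$
\sum_{l\in\mathcal N_i}x^\top S_lx\le\|a\|_i^2+\frac Nq\|a\|^2. \tag{15}
$$

To bound the centralized error, collect the $j$th entry of each $z_j(k)$ in a vector $\zeta(k)$. It equals $a(k)$ plus a white noise of covariance $I$. We have
$$
p(k)=\theta^kp(0)+\sum_{t=1}^k\theta^t\sigma^\top a(k-t).
$$
For $\tau\le t<k$, estimate $a(k-t)$ by $\zeta(k-t)$. Together, these terms have an error variance of at most $\theta^2/(1-\theta^2)$. For $1\le t<\tau$, use $\theta^{\tau-t}\zeta(k-\tau)$. Each of these terms has an error variance of at most $1+\tau q$. The terms of time $0$ vanish as $k\to\infty$. Therefore,
$$
\limsup_{k\to\infty}\,[P_\tau^*(k)]_{11}\le\Big(\frac{\theta}{\sqrt{1-\theta^2}}+(\tau-1)\sqrt{1+\tau q}\Big)^2. \tag{16}
$$

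**Definition 2.** A *certificate* for $C>0$ consists of a unit vector $\sigma\in\mathbb R^N$, numbers $\phi_i$ and vectors $\alpha_{il}\in\mathbb R^N$ such that
$$
2\sigma^\top\alpha_{il}-\|\alpha_{il}\|_l^2+\phi_l-\phi_i>C\qquad\text{for all } i \text{ and } l\in\mathcal N_i. \tag{17}
$$
It is *common* if $\alpha_{il}$ does not depend on $l$.

**Theorem 4.** Suppose that $C$ has a certificate, and let $\tau\ge1$. There is a model (14) on which every blind filter and every autonomous filter satisfies
$$
[B_i(k)]_{11}>C\,[P_\tau^*(k)]_{11}
$$
for all $i$ and all sufficiently large $k$. If the certificate is common, this holds for every conservative filter.

*Proof.* Let $C_2$ be the smallest left-hand side of (17), and choose $C_1\in(C,C_2)$. Take the vector $\sigma$ of the certificate, and set
$$
\theta^2=1-C_1\varepsilon,\qquad P_0=\operatorname{diag}(2/\varepsilon,\ qI).
$$
We show by induction on $k$ that, for $q$ large enough and $\varepsilon>0$ small enough,
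$$
J_i^k(p,a)\le(\varepsilon-\phi_i\varepsilon^2)\,p^2+\|a\|_i^2+\frac{2N+2}{q}\|a\|^2. \tag{18}
$$
Below, the constants in $O(\cdot)$ depend only on $N$, $C_1$ and the certificate. In particular, they do not depend on $k$ or on the filter.

For small $\varepsilon$, (18) holds at $k=0$. Assume that it holds at $k-1$. Fix $i$ and $x=(p,a)$, put $\bar p=p/\theta$, and define
$$
y_l=\bar p\,\big(1-\varepsilon\sigma^\top\alpha_{il},\ \varepsilon\alpha_{il}\big),\qquad u_l=\frac{a-\varepsilon p\,\alpha_{il}}{\sqrt q}.
$$
Then $Fy_l=(p,\ \varepsilon p\,\alpha_{il})$, so $x=Fy_l+\Gamma u_l$. Moreover,
$$
\|u_l\|^2\le\frac2q\|a\|^2+O(\bar p^2\varepsilon^2/q).
$$
The induction hypothesis and the definition of $C_2$ give
$$
\begin{aligned}
J_l^{k-1}(y_l)&\le\bar p^2\big[\varepsilon-\varepsilon^2\big(\phi_l+2\sigma^\top\alpha_{il}-\|\alpha_{il}\|_l^2\big)+O(\varepsilon^2/q+\varepsilon^3)\big]\\
&\le\bar p^2\big[\varepsilon-(C_2+\phi_i)\varepsilon^2+O(\varepsilon^2/q+\varepsilon^3)\big].
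\end{aligned}
$$
We claim that
$$
J_i^k(x)\le\bar p^2\big[\varepsilon-(C_2+\phi_i)\varepsilon^2+O(\varepsilon^2/q+\varepsilon^3)\big]+\|a\|_i^2+\frac{2N+2}q\|a\|^2. \tag{19}
$$

*Case 1: the filter is blind, or the certificate is common.* Then (19) follows from (12) and (15).

*Case 2: the filter is autonomous.* Since $\Gamma^\top H_l^\top=\sqrt q\,I$, inequality (13) applies with
$$
\mu_l=\frac{\varepsilon p}{q}(\alpha_{il}-\alpha_{ii}),\qquad q\|\mu_l\|^2=O(\bar p^2\varepsilon^2/q).
$$
We have $H_lF=\theta H_l$. We also have $H_lB_l(k-1)H_l^\top\preceq qI$, by (4) if $k\ge2$ and by the choice of $P_0$ if $k=1$. Hence
$$
J_l^{k-1}(y_l')\le J_l^{k-1}(y_l)+2\varepsilon p\,\mu_l^\top\alpha_{il}+q\|\mu_l\|^2=J_l^{k-1}(y_l)+O(\bar p^2\varepsilon^2/q).
$$
Furthermore,
$$
r_l^\top R_l^{-1}r_l=x^\top S_lx-2a^\top\mu_l+\mu_l^\top R_l\mu_l\le x^\top S_lx+\frac{\|a\|^2}q+2q\|\mu_l\|^2.
$$
Summing over $l$ and using (15) proves (19).

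The first term of (18) equals $\bar p^2[\varepsilon-(C_1+\phi_i)\varepsilon^2+O(\varepsilon^3)]$. Since $C_2>C_1$, inequality (19) implies (18) for $q$ large and $\varepsilon$ small. This completes the induction.

Fix such a $q$. Since $[B]_{11}\ge1/[B^{-1}]_{11}$, inequality (18) gives
$$
[B_i(k)]_{11}\ge\frac1{\varepsilon-\phi_i\varepsilon^2}.
$$
As $\varepsilon\to0$, the right-hand side of (16) is equivalent to $1/(C_1\varepsilon)$. The ratio of the two bounds tends to $C_1>C$, so a sufficiently small $\varepsilon$ gives the required model. ∎

### 4.5 Proof of the main results

The following duality links the certificates to (5).

**Lemma 3.** Every $C\in(0,\eta)$ has a common certificate.

*Proof.* See Appendix C. ∎

**Proof of Theorem 1.**

*Part 1.* Every coverage is at least $1/\gamma$. Hence (11) gives $s_j(t)\ge1/\gamma$ for $t\ge1$, and (9) applies.

*Part 2.* Choose $(\Omega,\pi)$ with $\max_j\sum_i\pi_i/c_{ij}<C$, and let $Z$ be the support of $\pi$. By stationarity, the rows indexed by $Z$ are supported in $Z$. Since $c_{ij}>0$ for $i\in Z$ and all $j$, each set $\mathcal N_i\cap Z$ with $i\in Z$ is dominating. In particular, $Z$ is dominating and induces a connected subgraph.

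Define a Metropolis matrix $\Omega'$ on $Z$ by $\omega'_{il}=\min(\pi_i,\pi_l)/(N\pi_i)$ for distinct adjacent nodes, with the remaining mass on the diagonal. It is irreducible, has a positive diagonal, and preserves $\pi$.

On $Z$, replace $\Omega$ by $(1-\delta)\Omega+\delta\Omega'$. Each coverage $c_{ij}$ with $i\in Z$ keeps at least a fraction $1-\delta$ of its value. The strict inequality therefore persists for small $\delta>0$. Let each node outside $Z$ give all its weight to a neighbor in $Z$.

For these weights, every row of $\Omega^{t-1}$ is supported in $Z$ when $t\ge2$, and converges to $\pi$. By (11), $s_j(t)\ge1/C$ for all nodes and all $t\ge\tau$, for some $\tau$ independent of the model. Then (9) applies.

*Part 3.* If $C<\eta$, use Lemma 3 and Theorem 4.

Now let $\tau=1$ and $C<\gamma$. The rows of $\Omega$ can be optimized separately, so some node $i$ satisfies $\max_\Omega\min_jc_{ij}<1/C$. By the minimax theorem, there is a probability vector $\lambda$ such that
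$$
\nu\triangleq\max_{l\in\mathcal N_i}\sum_{j\in\mathcal N_l}\lambda_j<\frac1C.
$$
Take the model (14) with $\sigma_j=\sqrt{\lambda_j}$ and $P_0=I$, and let $k\ge2$. Part 2 of Lemma 2 with $y=0$, together with (15), gives
$$
J_l^{k-1}(0,\sigma)\le\nu+\frac{N+1}q\qquad(l\in\mathcal N_i).
$$
A second application, with $y=(0,\sigma)$ and $u=-\theta\sigma/\sqrt q$, gives $J_i^k(\theta,0)\le\nu+(N+2)/q$. By (16),
$$
\liminf_{k\to\infty}\frac{[B_i(k)]_{11}}{[P_1^*(k)]_{11}}\ge\frac{1-\theta^2}{\nu+(N+2)/q}.
$$
This exceeds $C$ for $\theta$ small and $q$ large.

Since $\rho_\tau$ is nonincreasing in $\tau$, the three parts give both equalities. ∎

**Proof of Theorem 2.** For each $l$, choose a node $j(l)\notin\mathcal N_l$. Set $\sigma=\mathbf 1/\sqrt N$ and $\phi=0$. Let $\alpha_{il}$ have the entry $C\sqrt N$ in position $j(l)$, and zeros elsewhere. The left-hand side of (17) equals $2C$, so Theorem 4 applies. ∎

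## 5. Application to the algorithm with autonomous estimates

### 5.1 A guarantee when the process noise is not measured directly

The algorithm simulated in [1] is ESCI-A. By Theorem 2, it has no model-independent factor on the four-node ring. Case 2 of the proof of Theorem 4 shows why. A local update mixes the process noise with measurement noise, and the receiver can no longer cancel it exactly. This obstruction disappears when $w(k)$ does not enter the measurements of time $k$.

**Lemma 4.** Suppose that $H_jQ=0$ for all $j$. Then ESCI-A, with constant weights that are positive on each neighborhood, satisfies (10) with
$$
m_{ii}=1,\qquad m_{il}=\omega_{il}(2-\omega_{il})\quad(l\ne i).
$$

*Proof.* See Appendix D. ∎

Combining Lemma 4, Theorem 3 and (9) gives the following result.

**Corollary 5.** Under the assumptions of Lemma 4, on a network of diameter at most two, ESCI-A has the finite factor $\max_{i,j}1/(\Omega M)_{ij}$ at latency $1$.

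On the four-node ring with equal weights, the entries of $\Omega M$ are $19/27$, $14/27$ and $10/27$. The factor is thus $27/10$. We do not claim that this value is sharp.

### 5.2 Separation of the true errors

The lower bounds of Section 4 concern the reported bounds. For the standard fusions, the true errors can also be separated.

**Theorem 6.** Consider a network of diameter two without a hub. For every $C>0$ and every horizon $T\ge2$, there is a stable model with the following property. At every node and every time $2\le k\le T$, the true mean squared error on the first coordinate of CI-M, CI-A and SCI-A, with any time-varying weights, exceeds $C$ times that of ESCI-M and of ESCI-A with equal weights.

*Proof.* Take the state $(p,a,b)\in\mathbb R^{1+2N}$, with $P_0=qI$ and
$$
\begin{aligned}
p(k)&=\theta p(k-1)+\mathbf 1^\top a(k-1),& a(k)&=b(k-1),\\
b(k)&=\theta a(k-1)+\sqrt q\,u(k),& z_j(k)&=a_j(k)+v_j(k).
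\end{aligned}
$$
The noises $u$ and $v_j$ have unit covariance. For $0<\theta<1$, $F$ is stable and invertible, and $H_jQ=0$. By Theorem 3 and Corollary 5, both ESCI filters have a factor $C_0$ at latency $1$ that depends only on the graph.

The other three filters remain well defined at $\theta=0$. Indeed, $[F\ \ \Gamma]$ still has full row rank, so the predicted bounds are positive definite. At $\theta=0$, induction shows that all their bounds are diagonal, and that every fusion is a convex combination in each coordinate. The estimates of $b$, and hence the predictions of $a$, are zero.

Node $l$ therefore estimates $a_j(k-1)$ by $\kappa_{lj}z_j(k-1)$, where $\kappa_{lj}\in[0,1]$ and $\kappa_{lj}=0$ for $j\notin\mathcal N_l$. As there is no hub, every node estimates $p(k)$ by an expression
$$
\sum_j\kappa_jz_j(k-1)\qquad\text{with}\qquad\sum_j\kappa_j\le N-1.
$$
Since $a(k-1)$ has covariance $qI$, the mean squared error is at least $q\sum_j(1-\kappa_j)^2\ge q/N$. On the other hand, the estimator $\sum_jz_j(k-1)$ shows that $[P_1^*(k)]_{11}\le N$.

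Fix $q>4N^2CC_0$. Up to time $T$, all these quantities are jointly continuous in $\theta$ and in the weights, and the weights range over a compact set. For small $\theta>0$, the three errors are thus at least $q/(2N)$ for all weights, while $[P_1^*(k)]_{11}\le2N$. The two ESCI errors are then at most $2NC_0$. ∎

## 6. Discussion

On the ring of [1], ESCI-M with equal weights has factor $3/2$ on every model. No conservative filter has a smaller uniform factor at latency $1$, even with matrix gains tuned to the model and to the time. The reference can also be strengthened. Since $s_j(0)=1$ for $j\in\mathcal N_i$ in (11), the factor $\gamma$ holds against the best linear estimator that uses the current measurements of $\mathcal N_i$ as well. On a network of diameter two, this estimator uses every measurement that can have reached Node $i$.

The factor need not grow with the network. A uniformly random graph has no hub with probability tending to one, and its parameter $\gamma$ tends to $2$ by Lemma 1. On almost all large networks, ESCI-M therefore has factor $2+o(1)$, whereas CI and SCI have none.

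Theorem 1 is compatible with the suboptimality of ESCI for three or more estimators. Another fusion may do better on a given model, but it cannot improve the worst case at latency $1$ or in the limit of long latencies.

The scope of the negative results has two limits. First, they use a large ratio $q$ between the process noise and the smallest measurement noise, so they do not predict large gains on every model. Second, they concern the filters of Definition 1. Filters that track cross-covariances, enlarge the state, or relay measurements over several hops are outside this class.

## 7. Conclusion

For linear models with an invertible evolution matrix, we have computed the best model-independent factor of conservative filtering, at latency $1$ and in the limit of long latencies. With transmitted measurements and constant weights, ESCI attains the first value and approaches the second. Using the common process noise extends the guarantee at latency $1$ from the networks with a hub to exactly the networks of diameter at most two.

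The exact values of $\rho_\tau$ at intermediate latencies remain open. So does the corresponding question for filters that use the process noise of several past steps.

## Appendix

### A. Proof of Lemma 1

A coverage $c_{ij}$ can be positive only if $\mathcal N_i\cap\mathcal N_j\ne\emptyset$. Equal weights give $c_{ij}=|\mathcal N_i\cap\mathcal N_j|/|\mathcal N_i|$. This proves Part 1.

If a pair $(\Omega,\pi)$ has a finite value, the support $Z$ of $\pi$ is closed under $\Omega$, and $c_{ij}>0$ for $i\in Z$. Hence each $\mathcal N_i\cap Z$ with $i\in Z$ is dominating. Conversely, given such a set $Z$, use equal weights on $\mathcal N_i\cap Z$ for $i\in Z$, and a stationary distribution supported in $Z$. This proves Part 2.

Let $\Delta$ be the maximum degree. We always have $c_{ii}=1$ and $\sum_{j\ne i}c_{ij}\le\Delta$. The Cauchy–Schwarz inequality gives $\sum_j1/c_{ij}\ge1+(N-1)^2/\Delta$. Bounding the maximum over $j$ from below by the average, we obtain
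$$
\gamma\ge\frac{N-1}\Delta,\qquad \eta\ge\frac1N\Big(1+\frac{(N-1)^2}\Delta\Big). \tag{20}
$$
With uniform $\pi$, both bounds are attained on the four-node ring by the weights $1/3$. They are attained on the five-node ring by the weight $1/2$ on each of the two neighbors. On longer rings, no $\mathcal N_i$ is dominating. This proves Part 3.

In the random graph, Hoeffding's inequality and a union bound show that, with probability tending to one,
$$
|\mathcal N_i|=(\beta+o(1))N,\qquad |\mathcal N_i\cap\mathcal N_j|=(\beta^2+o(1))N,
$$
uniformly in $i\ne j$. Equal weights then give $\gamma\le1/\beta+o(1)$, and (20) gives $\eta\ge1/\beta-o(1)$. ∎

### B. Proof of Lemma 2

We first show that every conservative filter satisfies, for arbitrary vectors $y_l$, $u$ and $r_l$,
$$
J_i^k\Big(\sum_l\big(K_l(Fy_l+\Gamma u)+L_lr_l\big)\Big)\le\max_lJ_l^{k-1}(y_l)+\|u\|^2+\sum_lr_l^\top R_l^{-1}r_l. \tag{21}
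$$
Let $m>\max_lJ_l^{k-1}(y_l)$, so that $y_ly_l^\top/m\preceq B_l(k-1)$. In Definition 1, take $\xi_l=g\,y_l/\sqrt m+\xi_l'$. Here $g$ is a common standard Gaussian scalar, and the $\xi'_l$ are independent and supply the remaining covariance. Then $B_i(k)\succeq TT^\top$, where
$$
T=\Big[\ m^{-1/2}\sum_lK_lFy_l,\quad \sum_lK_l\Gamma,\quad \big(L_lR_l^{1/2}\big)_l\ \Big].
$$
Apply (6) to the vector $\big(\sqrt m,\,u,\,(R_l^{-1/2}r_l)_l\big)$, and let $m$ decrease to the maximum. This proves (21).

Part 2 follows from (21) and (1), with $r_l=H_lx$.

For Part 1, repeat the argument with $e_l=g\,x/\sqrt m+e_l'$ and $m>\max_lx^\top\bar B_l^{-1}x$. It gives
$$
J_i^k(x)\le\max_lx^\top\bar B_l^{-1}x+\sum_lx^\top S_lx.
$$
Then (7) gives (12).

For Part 3, the gains of an autonomous filter have the form $K_l=D_l(I-W_lH_l)$ and $L_l=D_lW_l$ for $l\ne i$, with some matrices $D_l$. By (4), $K_l\bar B_lH_l^\top=L_lR_l$. Moreover, $Fy_l'+\Gamma u_i=x+\bar B_lH_l^\top\mu_l$. Hence
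$$
K_l(Fy_l'+\Gamma u_i)+L_lr_l=(K_l+L_lH_l)x.
$$
This also holds for $l=i$, since $\mu_i=0$. By (1), these vectors sum to $x$, and (21) gives (13). ∎

### C. Proof of Lemma 3

The arrays $f_{il}=\pi_i\omega_{il}$, with $\pi$ stationary for $\Omega$, form the polytope $\mathcal F$ of nonnegative circulations of total mass one on the arcs $(i,l)$, $l\in\mathcal N_i$. For a node $j$ and a vector $b\in\mathbb R^N$, define the arc costs
$$
h^{j,b}_{il}\triangleq2b_i-\mathbf 1[j\in\mathcal N_l]\,b_i^2.
$$
They satisfy
$$
\sup_b\ \langle f,h^{j,b}\rangle=\sup_b\sum_i\pi_i(2b_i-c_{ij}b_i^2)=\sum_i\frac{\pi_i}{c_{ij}}.
$$
Since $C<\eta$, the open sets $\{f:\langle f,h^{j,b}\rangle>C\}$ cover $\mathcal F$. Extract a finite subcover. By the minimax theorem, some convex combination $h$ of the corresponding costs satisfies $\min_{f\in\mathcal F}\langle f,h\rangle>C$.

Each cost is concave in $b$. Merging the terms with the same $j$ by averaging their vectors $b$ can therefore only increase $h$. We may thus assume that $h=\sum_j\lambda_jh^{j,b^j}$ for a probability vector $\lambda$. Set $\sigma_j=\sqrt{\lambda_j}$ and $(\alpha_i)_j=\sigma_jb_i^j$. Then
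$$
h_{il}=2\sigma^\top\alpha_i-\|\alpha_i\|_l^2.
$$

We finish with the standard potentials for minimum cycle means [16]. Let $C'=\min_{f\in\mathcal F}\langle f,h\rangle>C$. The arc frequencies of any closed walk belong to $\mathcal F$, so no closed walk has negative total cost for $h-C'$. Let $\phi_i$ be the least total cost of a walk starting at $i$, the empty walk included. It is finite and satisfies $\phi_i\le h_{il}-C'+\phi_l$. This gives (17) with $\alpha_{il}=\alpha_i$. ∎

### D. Proof of Lemma 4

By definition [1, Section 3.2], the centralized ESCI bound is the covariance that the stacked errors would have if the previous errors were uncorrelated, with covariances $B_l(k-1)/\omega_{il}$. It is positive definite, because $F$ and $I-W_lH_l$ are invertible. The fused precision form at $x$ is the form of its inverse at $(x,\dots,x)$.

By (6), and after the final update, $J_i^k(x)-x^\top S_ix$ is therefore the minimum of
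$$
\sum_{l\in\mathcal N_i}\omega_{il}J_l^{k-1}(y_l)+\|u\|^2+\sum_{l\in\mathcal N_i\setminus\{i\}}r_l^\top R_l^{-1}r_l
$$
under the constraints
$$
x=Fy_i+\Gamma u,\qquad x=(I-W_lH_l)(Fy_l+\Gamma u)+W_lr_l\quad(l\ne i).
$$

Fix $l\ne i$, and write $r_l=H_lx-R_l\mu_l$. By (4), the constraints give $F(y_l-y_i)=\bar B_lH_l^\top\mu_l$. The assumption $H_lQ=0$ is equivalent to $H_l\Gamma=0$. Hence
$$
y_l=y_i+B_l(k-1)F^\top H_l^\top\mu_l,\qquad H_lFy_i=H_lx.
$$
It follows that $J_l^{k-1}(y_l)\ge J_l^{k-1}(y_i)+2\mu_l^\top H_lx$. Writing $\omega=\omega_{il}$, we obtain
$$
\begin{aligned}
\omega J_l^{k-1}(y_l)+r_l^\top R_l^{-1}r_l
&\ge\omega J_l^{k-1}(y_i)+x^\top S_lx-2(1-\omega)\mu_l^\top H_lx+\mu_l^\top R_l\mu_l\\
&\ge\omega J_l^{k-1}(y_i)+\omega(2-\omega)\,x^\top S_lx,
\end{aligned}
$$
where the last step minimizes over $\mu_l$. Summing over $l$ gives (10). ∎
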